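# Exploration is not free in bandits with predicted context

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two-armed linear contextual bandits in the model of Guo, Xu and Murphy, where the agent sees an unbiased prediction of the context and its error variance. With exactly observed, diverse contexts and the standard margin condition, logarithmic regret and root-$T$ estimation can be achieved together. We show that both can fail with predicted contexts, even when the prediction error never changes the optimal action. For every margin exponent $\alpha\in[0,1]$, up to logarithmic factors, the minimax regret is $T^{1/(2+\alpha)}$ and the smallest estimation error compatible with regret $B$ is

$$\min\Big\{B^{-1/2},\;T^{-1/3},\;T^{-1/2}(T/B)^{\frac{2-\alpha}{2+2\alpha}}\Big\}.$$

In the standard case $\alpha=1$, these rates are $T^{1/3}$ and $(TB)^{-1/4}$. The obstruction disappears for $\alpha>1$, so the regret exponent jumps from $1/3$ to $0$. Our upper bounds use two new estimators that need no minimum exploration probability.

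## 1 Introduction

In a contextual bandit, an agent repeatedly sees a context, picks an action and receives a reward. In an adaptive experiment the agent has two tasks. It should keep regret small during the study, and it should finish with an accurate estimate of the reward model. When contexts are diverse, these tasks do not compete. Each action is optimal for a rich set of contexts, so playing well already produces the data needed for estimation. Under the standard margin condition, regret $\mathcal O(\log T)$ and estimation error $\mathcal O(T^{-1/2})$ are then attainable together (Goldenshluger and Zeevi, 2013; Bastani et al., 2021; Duan et al., 2024).

Often the context is a latent quantity, such as a patient's stress, and only a prediction of it is available. Guo, Xu and Murphy (2024) assume that the prediction is unbiased with known variance, and leave its distribution otherwise unspecified. They observe that the classical measurement error correction fails here, because a policy that acts on the prediction selects on the error. Their algorithm `MEB` removes this bias with importance weights, which requires every action to have probability at least some $q>0$ in every round. They obtain estimation error $\tilde{\mathcal O}((qT)^{-1/2})$ and regret $\tilde{\mathcal O}(T^{2/3})$, and they ask for lower bounds.

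Their regret analysis assumes that the error never changes the optimal action. Under this assumption, the optimal policy does not select on the error at all. One might therefore expect the bias to fade as the policy improves, so that diverse contexts again make exploration free. We show that this is false, and we determine how much exploration is needed.

**Our contributions.** We characterize the trade-off between regret and estimation error for i.i.d. diverse contexts in fixed dimension. The table omits logarithmic factors, and $\alpha=0$ means that no margin condition is imposed.

| Setting | Regret | Estimation error at regret $B$ |
|---|---|---|
| Exact contexts | $T^{(1-\alpha)_+/2}$ | $T^{-1/2}$ |
| Guarantees of `MEB` | $T^{2/3}$ | $B^{-1/2}$ for $B\ge T^{2/3}$ |
| Predicted, $0\le\alpha\le 1/2$ | $T^{1/(2+\alpha)}$ | $\min\{T^{-1/3},B^{-1/2}\}$ |
| Predicted, $1/2<\alpha<1$ | $T^{1/(2+\alpha)}$ | $\min\{T^{-1/3},T^{-1/2}(T/B)^{\frac{2-\alpha}{2+2\alpha}}\}$ |
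| Predicted, $\alpha=1$ | $T^{1/3}$ | $(TB)^{-1/4}$ |
| Predicted, $\alpha>1$ | $1$ | $T^{-1/2}$ |

The lower bounds (Theorem 2.1) hold in dimension three, with a constant known error variance, for procedures with unlimited computation. The matching upper bounds (Theorem 2.3) allow the variance to change between rounds. The lower bounds require that the diversity constant is not too large relative to the permitted error level. Theorem 2.4 shows that a condition of this kind is necessary.

### 1.1 Related work

**Bandit with noisy context.** The closest work is Guo, Xu and Murphy (2024). Guo and Xu (2025) prove asymptotic normality of the importance-weighted estimator when action probabilities are bounded below by a constant. Kim et al. (2023) work with Gaussian models, and Kirschner and Krause (2019) assume that the context distribution is given. In those two settings the mean reward given the observation has a parametric form, which is not the case here.

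**Regret versus estimation.** Simchi-Levi and Wang (2023) establish a $B^{-1/2}$ law for multi-armed bandits, and Ma et al. (2026) give a general theory for confidence intervals. In their problems, information about the target comes from suboptimal actions. Duan et al. (2024) show that diversity removes the trade-off when contexts are exact. We assume diversity throughout, so our trade-off is caused entirely by the context error.

**Rates under a margin condition.** The rate $T^{1/(2+\alpha)}$ is $T$ times the excess risk for classification with a VC class (Massart and Nédélec, 2006), and $T^{-1/3}$ is the rate of maximum score estimation (Kim and Pollard, 1990). A correct linear model normally gives faster rates (Hu et al., 2022). Here the slow rates persist although the model is correct and identified. At $\alpha=0$, regret $\tilde{\mathcal O}(\sqrt T)$ alone also follows from running Exp4 (Auer et al., 2002) on a net of half-spaces, and we do not count it as a contribution.

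**Techniques.** Expanding moment conditions in a small error variance goes back to Chesher (1991); see also Evdokimov and Zeleneev (2023). Third-order moment conditions are classical for errors in variables (Lewbel, 1997). Randomizing only near a threshold is a tie-breaker design (Owen and Varian, 2020). Algorithm 1 combines dyadic confidence widths (Auer, 2002), determinant doubling (Abbasi-Yadkori et al., 2011) and a rank-one ellipsoid update (Khachiyan, 1996). The condition it exploits is a form of gap-adjusted misspecification (Liu et al., 2023).

### 1.2 Notations

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|u\|_A=(u^\top Au)^{1/2}$, and $s_+=\max\{s,0\}$. Positive constants $c,C$ may change between occurrences. Unless called absolute, they may depend on the class parameters $(d,\rho,\gamma,\lambda,L,\alpha)$ defined below. All results are for $T\ge C$. "With high probability" means with probability at least $1-CT^{-2}$. The notation $\tilde{\mathcal O}$ hides powers of $\log T$.

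## 2 Regret and estimation in bandit with noisy context

### 2.1 Problem setting

The rounds are i.i.d. copies of $(x,\Sigma,\tilde x,r(0),r(1))$, where $\tilde x=x+\epsilon\in\mathbb R^d$ and

$$\mathbb E[\epsilon\mid x,\Sigma]=0,\qquad \mathbb E[\epsilon\epsilon^\top\mid x,\Sigma]=\Sigma,\qquad \mathbb E[r(a)\mid x,\Sigma,\tilde x]=\langle\theta_a,x\rangle.\tag{2.1}$$

At time $t$ the agent sees $(\tilde x_t,\Sigma_t)$, chooses $a_t\in\{0,1\}$, and observes $r_t=r_t(a_t)$. Put $\delta=\theta_1-\theta_0$, $g=\langle\delta,x\rangle$ and $a^*=1\{g>0\}$. We call $|g_t|$ the *gap* of round $t$, and call the round a *mistake* if $a_t\ne a_t^*$.

**Assumption 2.1** (Boundedness). $\|\tilde x\|\le1$, $\|\theta_a\|\le1$ and $|r(a)|\le1$.

**Assumption 2.2** (Small error). $|\langle\delta,\epsilon\rangle|\le\rho|g|$ almost surely, where $\rho\in(0,1)$.

**Assumption 2.3** (Diversity). $\mathbb E[xx^\top1\{(2a-1)g\ge\gamma\}]\succeq\lambda I$ for $a=0,1$, where $\gamma,\lambda>0$.

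**Assumption 2.4** (Margin). $\mathbb P(|g|\le s)\le Ls^\alpha$ for all $s>0$, where $\alpha\ge0$ and $L\geq 1$.

The first two assumptions are those of Guo, Xu and Murphy. The last two are the usual conditions for fast rates, as in Goldenshluger and Zeevi (2013). Conditionally on $(x_t,\Sigma_t)_{t\le T}$, such an instance belongs to the model of Guo, Xu and Murphy, and it satisfies their eigenvalue condition with high probability.

Let $Q=\tilde x\tilde x^\top-\Sigma$. We will repeatedly use

$$\mathbb E[Q\mid x,\Sigma]=xx^\top,\qquad \|x\|,\ \|\Sigma\|,\ \|Q\|\le1,\tag{2.2}$$

$$\operatorname{sign}\langle\delta,\tilde x\rangle=\operatorname{sign}g,\qquad(1-\rho)|g|\le|\langle\delta,\tilde x\rangle|\le2|g|,\qquad\|\delta\|_\Sigma\le\rho|g|.\tag{2.3}$$

A *procedure* is a policy together with final estimators $\hat\theta_0,\hat\theta_1$. It may depend on $T$ and on the class parameters. With suprema over all instances satisfying the assumptions, define

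$$\mathrm{Reg}=\sup\ \mathbb E\sum_{t\le T}|g_t|1\{a_t\ne a_t^*\},\qquad \mathrm{Err}=\sup\ \mathbb E\max_a\|\hat\theta_a-\theta_a\|.$$

### 2.2 Lower bounds

For $\alpha\in[0,1]$ and $1\le B\le T$, let

$$\mathcal E_\alpha(T,B)=\min\Big\{B^{-1/2},\;T^{-1/3},\;T^{-1/2}(T/B)^{\frac{2-\alpha}{2+2\alpha}}\Big\}.\tag{2.4}$$

**Theorem 2.1.** *There is an absolute constant $c_0>0$ such that the following holds. Let $\alpha\in[0,1]$, $\rho\in(0,1)$, $d\ge3$, $\gamma\le c_0$, $\lambda\le c_0\min\{\rho^2,1/d\}$ and $L\ge1/(c_0\rho)$. Then:*

*(i) Every procedure has $\mathrm{Reg}\ge cT^{1/(2+\alpha)}$.*

*(ii) For $B\in[1,T]$, every procedure with $\mathrm{Reg}\le B$ has $\mathrm{Err}\ge c\,\mathcal E_\alpha(T,B)$.*

The proof is in Appendix A. It uses two instances that disagree about the optimal action only on a set of rounds with gap of order $\Delta$. On this set, two coordinates of the prediction are slightly correlated. Since the error variance is fixed, this excess correlation must be offset in other rounds that have *the same optimal action*.

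A chain of overlapping error distributions carries the offset to rounds with a large gap. There it exactly cancels a change of order $\Delta$ in the reward parameter. The many easy rounds therefore look identical in the two instances, unless the agent plays the wrong action in them.

**Remark 2.1.** The two instances share one constant matrix $\Sigma$, and part (ii) also holds for estimating $\delta$ alone. For $d=3$ they satisfy the diversity condition of Bastani et al. (2021), which asks for a lower eigenvalue bound on every half-space through the origin. For $d\ge\rho^{-2}$, the restriction on $\lambda$ is within an absolute factor of the trivial bound $\lambda\le1/(2d)$.

### 2.3 Estimation without a minimum exploration probability

We work on a block of $n$ consecutive rounds. A pilot vector $u$, fixed before the block, satisfies $\|u-\delta\|\le\tau$. For weights $w_t$ that vanish when $a_t\ne a$, consider

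$$\hat\theta_a=\Big(\sum_tw_tQ_t\Big)^{-1}\sum_tw_t\tilde x_tr_t.\tag{2.5}$$

With uniformly random actions and $w_t=1\{a_t=a\}$, this estimator has error $\tilde{\mathcal O}(n^{-1/2})$. That gives the first term of (2.4). The other two terms come from the estimators below.

**A tapered estimator.** Let $u_t$ be the least-norm minimizer of $\|u'\|_{\Sigma_t}$ over $\|u'-u\|\le\tau$. By (2.3), $\|u_t\|_{\Sigma_t}\le\rho|g_t|$. If this quantity is large, the gap is large, and a good policy rarely errs. If it is small, a smooth function of $\langle u_t,\tilde x_t\rangle$ barely depends on the error.

Let $\psi$ equal $0$ below $\gamma/2$, equal $1$ above $3\gamma/4$, and be linear in between. For a threshold $\sigma_0>0$, the *tapered estimator* is (2.5) with

$$w_t=1\{a_t=a\}\chi_t(\tilde x_t),\qquad \chi_t(z)=\begin{cases}1,&\|u_t\|_{\Sigma_t}>\sigma_0,\\ \psi\big((2a-1)\langle u_t,z\rangle\big),&\text{otherwise.}\end{cases}$$

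**Proposition 2.1.** *Let $\tau\le\gamma/8$ and $n\ge C\log T$. For any policy, let $M$ count the mistakes in the block with gap greater than $\min\{\sigma_0/\rho,\gamma/4\}$, and put $\beta=4\sigma_0/\gamma+M/n$. With high probability, if $\beta\le\lambda/8$, then*

$$\max_a\|\hat\theta_a-\theta_a\|\le4\beta/\lambda+C\sqrt{\log T/n}.$$

**A boundary-corrected estimator.** Write $\tilde s=\langle u,\tilde x\rangle$. The *window policy* of width $b$ acts uniformly at random if $|\tilde s|\le b$, and plays $1\{\tilde s>0\}$ otherwise. Let $\hat r_a=r_t1\{a_t=a\}/\pi_t(a)$, where $\pi_t(a)$ is the probability of action $a$ and $0/0=0$. For $\vartheta=(\vartheta_0,\vartheta_1)$, define

$$m_a(\vartheta)=\tilde x\hat r_a-Q\vartheta_a,\qquad m_\times(\vartheta)=Q(\hat r_0\vartheta_1-\hat r_1\vartheta_0).$$

The first is the classical moment function. The second couples the two arms and rests on the identity

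$$xx^\top\big(\langle\theta_0,x\rangle\theta_1-\langle\theta_1,x\rangle\theta_0\big)=0.\tag{2.6}$$

Fix a nondecreasing $C^2$ function $\Phi$ that equals $0$ on $(-\infty,-1]$ and $1$ on $[1,\infty)$. If $\|u\|_\Sigma\le\tau/(1-\rho)$, let $\phi_1(s)=\Phi(s/b)$. Otherwise let $\phi_1(s)=1\{s>0\}$ and read its derivative as zero. Put $\phi_0=1-\phi_1$ and

$$\Psi_a(\vartheta)=\phi_a(\tilde s)\,m_a+\phi_a'(\tilde s)\big\{m_\times-\tilde s\,m_a+2(m_1-m_0)\big\},\qquad a=0,1.\tag{2.7}$$

The *boundary-corrected estimator* sets the block averages of $\Psi_0$ and $\Psi_1$ to zero. This is a linear system of size $2d$. The term $m_\times-\tilde s m_a$ cancels the selection bias to first order, and the term $2(m_1-m_0)$ keeps the system well conditioned.

**Theorem 2.2.** *Let $\alpha\le1$ and $V=b^{\alpha-2}$. There is a constant $c_1\in(0,1)$ such that the following holds whenever $b\le c_1$, $\tau V\le c_1$ and $V\log T\le c_1n$. The window policy has expected regret at most $Cnb^{1+\alpha}$ on the block, and with high probability*

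$$\max_a\|\hat\theta_a-\theta_a\|\le C\Big(\sqrt{V\log T/n}+\tau^2V\Big).$$

Both results are proved in Appendix B.

### 2.4 An online algorithm matching the lower bounds

The tapered estimator needs a policy that makes few mistakes at every gap size. Algorithm 1 provides one. It maintains an ellipsoid containing $\delta$ and groups similar contexts into cells. Sampling a cell either reveals its optimal action or shrinks the ellipsoid.

> **Algorithm 1** (Learning the optimal action)
>
> Set $A=I/4$ and $\kappa=(1-\rho)/(14\sqrt{5d})$. Fix a finite partition of the unit ball into sets of diameter at most $\kappa$. In each round:
>
> 1. Compute $w=\|\tilde x_t\|_{A^{-1}}$. If $w\le1/T$, play action $0$ and end the round.
> 2. Let $\ell\in2^{\mathbb Z}$ satisfy $\ell/2<w\le\ell$. The round's *cell* is the pair consisting of $\ell$ and the partition set containing $A^{-1/2}\tilde x_t/\ell$.
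> 3. If the cell is labeled with an action, play it and end the round. Otherwise act uniformly at random and record $Y_t=2(2a_t-1)r_t$ in the cell.
> 4. If the cell now has $n_\ell=\lceil24\log T/(\kappa\ell)^2\rceil$ records, let $\bar Y$ be their mean.
>    - If $|\bar Y|>2\kappa\ell/(1-\rho)$, label the cell with $1\{\bar Y>0\}$.
>    - Otherwise set $A\leftarrow\frac d{d+1}\big(A+5\tilde x_t\tilde x_t^\top/w^2\big)$ and erase all records and labels.

**Proposition 2.2.** *Run Algorithm 1 for at most $T$ rounds. With high probability, for all $s\in(0,2]$, it makes at most $Cs^{-2}\log^2T$ mistakes with gap at least $s$. Its expected regret is at most $CT^{1/(2+\alpha)}\log^2T$.*

The full procedure has one stage for each term of (2.4). The constants $C_2$ and $c_2$ are chosen in the proof.

> **Algorithm 2** (Estimation under a regret budget $B$)
>
> 1. Act uniformly at random for $\lfloor B/4\rfloor$ rounds. Compute $\hat\theta^{(1)}$ from (2.5) with $w_t=1\{a_t=a\}$.
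> 2. Run Algorithm 1 for $\lfloor T/4\rfloor$ rounds. Compute the tapered estimator $\hat\theta^{(2)}$ with $u=\hat\theta^{(1)}_1-\hat\theta^{(1)}_0$, $\tau=\gamma/8$ and $\sigma_0=T^{-1/3}\log^{2/3}T$.
> 3. Set $u=\hat\theta^{(2)}_1-\hat\theta^{(2)}_0$, $\tau=C_2\sigma_0$ and $b=c_2(B/T)^{1/(1+\alpha)}$. If $\tau b^{\alpha-2}\le c_1$, use the window policy in the remaining rounds and compute the boundary-corrected estimator $\hat\theta^{(3)}$. Otherwise continue Algorithm 1.
> 4. Among the computed estimators $\hat\theta^{(k)}$, return one for which the $k$-th term of (2.4) is smallest.

**Theorem 2.3.** *Let $\alpha\in[0,1]$ and $CT^{1/(2+\alpha)}\log^2T\le B\le T$. Then Algorithm 2 has $\mathrm{Reg}\le B$ and $\mathrm{Err}\le C\,\mathcal E_\alpha(T,B)\log T$.*

The proofs are in Appendix C.

We can now say how far the guarantees of `MEB` can be improved. With exploration probability $q\ge T^{-1/3}$, the bounds of Guo, Xu and Murphy give regret $\tilde{\mathcal O}(qT)$ and error $\tilde{\mathcal O}((qT)^{-1/2})$.

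- For $\alpha\le1/2$, this error is optimal at that regret, up to logarithmic factors, even with diverse contexts.
- At their choice $q\asymp T^{-1/3}$, the same error is attainable with regret $\tilde{\mathcal O}(T^{1/(2+\alpha)})$.
- For $\alpha>1/2$, exploration is better spent near the boundary. At $\alpha=1$, regret $T^{2/3}$ buys error $T^{-5/12}$ in place of $T^{-1/3}$.

**Remark 2.2.** The constants for Algorithm 1 are exponential in $d$. For $\alpha=1$, it can be replaced by $\mathcal O(\log T)$ applications of Theorem 2.2 (Appendix C.3). The resulting procedure only solves linear systems, and its constants are polynomial in $d$, $L$, $1/\lambda$, $1/\gamma$ and $1/(1-\rho)$.

### 2.5 When exploration is free

**Theorem 2.4.** *Suppose that $\alpha>1$ or $\rho\le\lambda\gamma/256$. Then a procedure that acts greedily after $\mathcal O(\log T)$ rounds has*

$$\mathrm{Reg}\le CT^{(1-\alpha)_+/2}\log^2T,\qquad\mathrm{Err}\le C\sqrt{\log T/T}.$$

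The proof is in Appendix C.4. The second case includes exact contexts, so the first row of the table holds under our own assumptions.

The jump at $\alpha=1$ has a simple source. A pilot with error $\tau$ misclassifies a fraction $\mathcal O(\tau^\alpha)$ of the rounds, which biases the next estimate by $\mathcal O(\tau^\alpha)$. For $\alpha>1$ this map is a contraction near zero. Theorem 2.1 shows that for $\alpha\le1$ no other method can restore the fast rates.

## 3 Discussion and conclusions

The selection bias identified by Guo, Xu and Murphy is an information-theoretic obstruction. It persists when contexts are diverse, the error variance is known, and the error never changes the optimal action. Under the standard margin condition it raises the minimax regret from $\log T$ to $T^{1/3}$, and root-$T$ estimation then requires linear regret.

**Limitations and future directions.** Our bounds match up to logarithmic factors for fixed class parameters, and we have not optimized the dependence on $d$. The hard instances depend on $T$, so the lower bounds are minimax statements. For fixed $\gamma$, we leave open the range of $\rho$ between order $\lambda$ and order $\sqrt\lambda$. The estimation upper bounds assume i.i.d. rounds and two actions. It would also be interesting to know whether known third moments of the error remove the obstruction.

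## Appendix A. Analysis of the hard instances

Notation introduced inside an appendix is local to it. We take $d=3$ until the end of Section A.4.

### A.1 Construction

Let $h=\rho/13$, and fix $\Delta\in(0,h]$ and $\mu_H\in[0,\Delta^\alpha/64]$. Put

$$\bar\alpha=\max\{\alpha,\tfrac12\},\qquad N=\Big\lceil\frac1{2h\Delta}\Big\rceil,\qquad \ell_j=\frac jN,\qquad f=\frac{h\Delta}{512}.$$

Let $p\in(0,1/2)$ solve $p(1-p)=h^2$. The two instances are indexed by $\omega\in\{0,1\}$. Write $\varsigma_a=1$ if $a=\omega$, and $\varsigma_a=-1$ otherwise.

We build vectors $X,\tilde X\in\mathbb R^4$ with coordinates $(S_0,S_1,v,y)$, and set $x=\Pi X$ and $\tilde x=\Pi\tilde X$, where

$$\Pi(S_0,S_1,v,y)=\tfrac1{30}(y-\Delta S_1,\ y-\Delta S_0,\ v).$$

The parameters are $\theta_0=\frac12(1,0,\varsigma_0\Delta/2)$ and $\theta_1=\frac12(0,1,\varsigma_1\Delta/2)$. Given all other variables, $r(a)$ is a random sign with mean $\langle\theta_a,x\rangle=F_a(X)/60$, where

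$$F_a=y-\Delta S_{1-a}+\tfrac12\varsigma_a\Delta v,\qquad F_a-F_{1-a}=\Delta G_a,\qquad G_a=S_a-S_{1-a}+\varsigma_av.\tag{A.1}$$

**Step 1: centers and nodes.** Let $e_0,e_1,e_v$ be the basis of the coordinates $(S_0,S_1,v)$. Put $H=e_v$, $D^a=e_a-e_v$, and $P_j^a=(1+2hj)e_a$ for $0\le j\le N$. Note that $P_0^a=H+D^a$.

Each round draws a *side* $a\in\{0,1\}$ and a *component*, with the joint probabilities below. It then draws a *center* $U$ and a *node* $W$ in $\mathbb R^3$.

| Component of side $a$ | Probability | Center and node |
|---|---|---|
| hub | $\mu_H$ | $U=W=H$ |
| bridge | $\mu_0=8f/p$ | described below |
| link $j$, $1\le j\le N$ | $\mu_j=4f\ell_j^{\bar\alpha-1}$ | $U=(P^a_{j-1}+P^a_j)/2$, $W$ uniform on $\{P^a_{j-1},P^a_j\}$ |
| reservoir | $1/8$ | $U=W=P_N^a$ |
| filler | the rest of $1/2$ | $U=W$ uniform on $\{3e_a/\Delta,\,-3e_{1-a}/\Delta\}$ |

Since $p\ge h^2$, $N\le1/(h\Delta)$ and $\sum_{j\le J}j^{\bar\alpha-1}\le2J^{\bar\alpha}$, we have

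$$\mu_0\le\frac{\Delta}{64h}\le\frac1{64},\qquad\sum_{j=1}^J\mu_j\le\frac{\ell_J^{\bar\alpha}}{64}.\tag{A.2}$$

So each filler has probability greater than $1/4$. The bridge depends on the instance.

- On side $a\ne\omega$, $U$ is uniform on $\{H+hD^a,\ H+(1+h)D^a\}$, and $W=U\pm hD^a$ with equal probabilities.
- On side $a=\omega$, draw $i\in\{0,2h\}$ and $q\in\{p,1-p\}$ uniformly and independently. Put $U=H+(i+q)D^a$ and $W=H+(i+\mathrm{Bernoulli}(q))D^a$.

In both cases, $W$ is uniform on $H+\{0,2h,1,1+2h\}D^a$. Given $U$, it has mean $U$ and covariance $h^2D^a(D^a)^\top$.

**Step 2: signs.** Draw an independent fair bit $Z$. We next define $X$ and a pair $\xi\in\{\pm1\}^2$.

Outside the reservoirs, $X=(U,0)$ and $\xi$ has conditional mass function $(1+k\xi_1\xi_2)/4$. Here $k=0$, except in the following cases with $Z=0$ on side $a=\omega$.

- In link $j$, $k=4f/\mu_j$ at $W=P_j^a$, and $k=-4f/\mu_j$ at $W=P_{j-1}^a$.
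- In the bridge with $(i,q)=(0,p)$, $k=1$ at $W=P_0^a$, and $k=-p/(1-p)$ at $W=H$.

Always $|k|\le1$. Call $\mathbb E[\xi_1\xi_21_E]$ the *charge* of an event $E$. In each of the two cases above, the first listed event has charge $f$ and the second has charge $-f$.

In the reservoir of side $a$, let $\beta=\varsigma_ah\Delta/8$. Independently of $Z$, draw $\eta\in\{\pm1\}^2$ with mass function $(1-\beta\eta_1\eta_2)/4$, and put

$$X=\big(P_N^a+\tfrac h4\eta_1e_v,\ \eta_2\big).$$

If $Z=1$, then $\xi$ is uniform. If $Z=0$, its conditional mass function is

$$\tfrac14\big(1+\tfrac12\eta_1\xi_1+\tfrac12\eta_2\xi_2+\tfrac18\eta_1\eta_2\xi_1\xi_2\big)>0.\tag{A.3}$$

Averaging over $Z$ gives $\frac14(1+\eta_1\xi_1/4)(1+\eta_2\xi_2/4)$. So given $\eta$, the two signs are independent with means $\eta_1/4$ and $\eta_2/4$. The reservoir has charge $\frac18\cdot\frac12\cdot\frac18\cdot(-\beta)=-\varsigma_af/2$.

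**Step 3: the prediction.** Let $X'=(W+h\xi_1e_v,\ 4\xi_2)$. Condition on the side, the component, $U$ and, in a reservoir, $\eta$. Then $X'$ has mean $X$ and block-diagonal covariance

$$K=\begin{cases}\big(\operatorname{Cov}(W\mid U)+h^2e_ve_v^\top\big)\oplus16,&\text{outside the reservoirs},\\ \frac{15}{16}\big(h^2e_ve_v^\top\oplus16\big),&\text{in a reservoir}.\end{cases}$$

The first line holds because each $\xi_i$ has mean zero given $(U,W)$, and each center of each component has total charge zero. The matrix $K$ depends on the side and component, but not on $\omega$. Also $K\preceq\Sigma_0:=3h^2I_3\oplus16$. With $\zeta$ uniform on $\{\pm1\}^4$ and independent of everything else, put

$$\tilde X=X'+Z\sqrt2\,(\Sigma_0-K)^{1/2}\zeta.\tag{A.4}$$

Under the same conditioning, $\tilde X$ has mean $X$ and covariance $\Sigma_0$. Thus (2.1) holds in both instances with $\Sigma=\Pi\Sigma_0\Pi^\top$.

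### A.2 Verification of the assumptions

**Lemma A.1.** *For a small enough absolute $c_0$, both instances satisfy Assumptions 2.1–2.4 with the parameters of Theorem 2.1. All gaps are at least $\Delta/120$. If $W=H$, action $\omega$ is optimal. If $W=P_j^a$, action $a$ is optimal and the gap is at least $\ell_{\max\{j,1\}}/120$.*

*Proof.* **Gaps.** The gap is $\Delta|G_a(X)|/60$. On side $a$, the value $G_a(X)$ is:

- $\varsigma_a$ in the hub;
- $1$ in the bridge if $a=\omega$;
- $-1+2h$ and $1+2h$ at the two bridge centers if $a\ne\omega$;
- $1+2hj-h$ in link $j$;
- at least $1/\Delta$ in the reservoir and filler.

Hence $|G_a(X)|\ge1-2h$. Link $j$ has gap at least $\ell_j/60$, because $2h\Delta N\ge1$. Reservoirs and fillers have gap at least $1/60$. The claims about gaps and optimal actions follow, using $\ell_1\le\Delta$ when $j=0$.

**Boundedness.** The last term of (A.4) has norm at most $3\sqrt2h$ in its first three coordinates, and size at most $\sqrt2$ in the fourth. So $\tilde X$ has $|\Delta S_0|,|\Delta S_1|\le4$, $|v|\le2$ and $|y|\le6$. Thus $\|\tilde x\|\le1/2$, and all mean rewards lie in $[-1/2,1/2]$.

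**Small error.** We have $G_a(D^a)=1-\varsigma_a$, which vanishes for $a=\omega$. Therefore $|G_a(W-U)|\le2h$ in every component of side $a$, and

$$|G_a(\tilde X-X)|\le2h+\tfrac54h+3\sqrt6h\le11h\le\rho(1-2h)\le\rho|G_a(X)|.$$

**Diversity.** Take the two filler contexts of side $a$ and one of its four reservoir contexts. Each has probability at least $1/64$. The first two are, up to sign, $(1/10,0,0)$ and $(0,1/10,0)$. The third has last coordinate $\pm h/120$. These three vectors have norm at most one and determinant $\pm h/12000$. This gives Assumption 2.3 with $\gamma=1/60$ and $\lambda$ an absolute multiple of $\rho^2$.

The same argument applies to any closed half-space through the origin, as claimed in Remark 2.1. The four filler contexts form a symmetric set. The eight reservoir contexts have the origin in their convex hull, because $\Delta(1+2hN)\le2$.

**Margin.** Only $\Delta/120\le s<1/60$ needs checking. For such $s$, (A.2) gives

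$$\mathbb P(|g|\le s)\le2\big(\mu_H+\mu_0+(60s)^{\bar\alpha}/64\big),$$

which is at most an absolute multiple of $s^\alpha/\rho$. ∎

### A.3 The information bound

We give the agent a richer observation $O$. It consists of $(Z,W,\xi)$ and, when $Z=1$, also the side, the component and $\zeta$. The prediction $\tilde x$ is a function of $O$ that does not depend on $\omega$. Let $\mathbb P^\omega$ be the law of $(O_t,a_t,r_t)_{t\le T}$ under a given policy.

**Lemma A.2.** *The law of $O$ does not depend on $\omega$. Moreover,*

$$\mathrm{KL}(\mathbb P^0\,\|\,\mathbb P^1)\le C\Delta^2\big\{T(\Delta+\mu_H)+\Gamma\big\},\qquad\Gamma:=\mathbb E^0\sum_{t\le T}|g_t|^{2-2\bar\alpha}1\{a_t\ne a_t^*\}.$$

*Proof.* The joint law of the side, the component, $W$ and $Z$ does not depend on $\omega$. On $Z=1$, the pair $(\xi,\zeta)$ is independent of these variables and uniform. On $Z=0$, each $\xi_i$ has mean zero given $W$, so the law of $\xi$ is determined by the charge at each node.

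On side $\omega$, the charges at $P_0^\omega,\dots,P^\omega_{N-1}$ cancel in pairs. The node $H$ has charge $-f$. The node $P_N^\omega$ has charge $f-f/2=f/2$, and $P_N^{1-\omega}$ also has charge $f/2$. All other nodes have charge zero. This proves the first claim.

For an action $a'$, let $R_{a'}(O)=\mathbb E^1[F_{a'}(X)\mid O]-\mathbb E^0[F_{a'}(X)\mid O]$, where each expectation uses its own instance's $F_{a'}$. We split this difference according to the component of the round.

**Fillers** contribute zero.

**Hubs and bridges** have $|F_{a'}(X)|\le2\Delta$. They contribute at most $2\Delta\varpi(O)$ in absolute value, where $\varpi(O)=\sum_\omega\mathbb P^\omega(\text{hub or bridge}\mid O)$. Since $\varpi\le2$, we have $\mathbb E\varpi^2\le8(\mu_H+\mu_0)$.

**Links and reservoir of side $a$, with $a'=a$.** On links, $F_a(X)=0$. In the reservoir, $F_a(X)=\eta_2+\beta\eta_1$. When $Z=1$, this has conditional mean zero. When $Z=0$, (A.3) and $\mathbb E\eta_1\eta_2=-\beta$ give, for each $\xi'\in\{\pm1\}^2$,

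$$\mathbb E\big[(\eta_2+\beta\eta_1)1\{\xi=\xi'\}\mid\text{reservoir of side }a,\ Z=0\big]=\tfrac18(1-\beta^2)\xi_2'.$$

This is the same in both instances, so the contribution is zero.

**Links and reservoir of side $a$, with $a'=1-a$.** By (A.1) and the previous case, only the term $-\Delta G_a(X)$ contributes. It contributes zero when $Z=1$. Now let $O=(0,P_j^a,\xi)$. Computing in the instance $\omega\ne a$ shows that $\mathbb P(O)\ge\mu_{\max\{j,1\}}/16$.

- For $j=0$, changing the instance changes the joint probability of link $1$ and $O$ by $f/4$. Also $G_a(X)\le2$ on that link.
- For $0<j<N$, changing the instance moves joint probability $f/4$ between links $j$ and $j+1$. Their values of $G_a(X)$ differ by $2h$.
- For $j=N$, $G_a(X)$ is within $h$ of $1+2hN$ in both instances.

Since $4f/\mu_j=\ell_j^{1-\bar\alpha}$ and $\ell_N=1$, the contribution is at most $2\Delta\ell_{\max\{j,1\}}^{1-\bar\alpha}$ in all three cases. By Lemma A.1, action $1-a$ is then a mistake with gap at least $\ell_{\max\{j,1\}}/120$. Altogether,

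$$R_{a_t}(O_t)^2\le C\Delta^2\big(\varpi(O_t)^2+|g_t|^{2-2\bar\alpha}1\{a_t\ne a_t^*\}\big).$$

Two random signs with means $m,m'\in[-1/2,1/2]$ have KL divergence at most $\frac43(m-m')^2$. The chain rule and (A.2) complete the proof. ∎

### A.4 Proof of Theorem 2.1

**Part (i).** Take $\mu_H=\Delta^\alpha/64$ and $\Delta=c'T^{-1/(2+\alpha)}$. All gaps lie in $[\Delta/120,1]$, so $\Gamma\le120\,\mathrm{Reg}/\Delta$. Lemma A.2 gives

$$\mathrm{KL}(\mathbb P^0\,\|\,\mathbb P^1)\le C\big(T\Delta^{2+\alpha}+\Delta\,\mathrm{Reg}\big).$$

Choose $c'$ so that the first term on the right is at most $1/4$. Then either $\mathrm{Reg}\ge c/\Delta$, which suffices, or the divergence is at most $1/2$.

In the second case, Pinsker's inequality bounds the total variation distance by $1/2$. The observation $O_t$ is independent of the past, has the same law in both instances, and has $W_t=H$ with probability at least $2\mu_H$. Hence

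$$\mathbb P^0(W_t=H,\,a_t=1)+\mathbb P^1(W_t=H,\,a_t=0)\ge\mu_H.$$

By Lemma A.1, $2\,\mathrm{Reg}\ge T\mu_H\Delta/120\ge cT^{1/(2+\alpha)}$.

**Part (ii).** Take $\mu_H=0$ and $\Delta=c'\mathcal E$, where $\mathcal E=\mathcal E_\alpha(T,B)$. If $\alpha\le1/2$, then $\Gamma\le B$. If $\alpha>1/2$, split the sum defining $\Gamma$ at the gap $s=(B/T)^{1/(1+\alpha)}$ to get

$$\Gamma\le LTs^{2-\alpha}+s^{1-2\alpha}B=(L+1)\,T(B/T)^{\frac{2-\alpha}{1+\alpha}}.$$

In both cases $\Gamma\le C\mathcal E^{-2}$. Also $T\le\mathcal E^{-3}$. For small $c'$, Lemma A.2 therefore bounds the divergence by $1/2$. The two values of $\theta_a$ are at distance $\Delta/2$, and the two values of $\delta$ are at distance $\Delta$. Le Cam's two-point bound gives $\mathrm{Err}\ge\Delta/16$, and the same bound for estimating $\delta$.

**Higher dimensions.** For $d>3$, append $d-3$ independent, exactly observed fair signs, scaled by $1/(2\sqrt d)$ and with zero reward coefficients. They carry no information about $\omega$. The matrices in Assumption 2.3 gain a diagonal block that is at least $I/(16d)$. ∎

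## Appendix B. Analysis of the proposed estimators

Throughout, we condition on the history before the block.

### B.1 Proof of Proposition 2.1

**Lemma B.1.** *Fix $a$ and $n\ge C\log T$. Let the reference weights $\bar w_t\in[0,1]$ be either*

- *a fixed function of $(x_t,\Sigma_t)$ that equals one when $(2a-1)g_t\ge\gamma$; or*
- *the indicators $1\{a_t=a\}$ under uniformly random actions.*

*With high probability, the following holds for all weights $w_t$ that vanish when $a_t\ne a$. If $\beta'=n^{-1}\sum_t|w_t-\bar w_t|\le\lambda/4$, then the estimator (2.5) satisfies $\|\hat\theta_a-\theta_a\|\le4\beta'/\lambda+C\sqrt{\log T/n}$.*

*Proof.* Let $Y_t=\tilde x_tr_t(a)-Q_t\theta_a$, so $\|Y_t\|\le2$. In both cases, (2.1), (2.2) and Assumption 2.3 give $\mathbb E[\bar w_tQ_t]\succeq\lambda I$ and $\mathbb E[\bar w_tY_t]=0$. By Hoeffding's inequality, with high probability both block averages are within $C\sqrt{\log T/n}$ of their means.

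Replacing $\bar w_t$ by $w_t$ changes these averages by at most $\beta'$ and $2\beta'$, respectively. Hence $n^{-1}\sum w_tQ_t\succeq\lambda I/2$. The claim follows from $\hat\theta_a-\theta_a=(\sum w_tQ_t)^{-1}\sum w_tY_t$. ∎

For the proposition, take $\bar w_t=1\{a_t^*=a\}\chi_t(x_t)$. Since $\|u_t-\delta\|\le\gamma/4$, this weight equals one when $(2a-1)g_t\ge\gamma$. Moreover,

$$|w_t-\bar w_t|\le|\chi_t(\tilde x_t)-\chi_t(x_t)|+\chi_t(x_t)1\{a_t\ne a_t^*\}.$$

The first terms on the right are i.i.d. and lie in $[0,1]$. Their mean is at most $4\sigma_0/\gamma$, because $\psi$ is $4/\gamma$-Lipschitz and is used only when $\|u_t\|_{\Sigma_t}\le\sigma_0$.

If $\chi_t(x_t)>0$, then either $\sigma_0<\|u_t\|_{\Sigma_t}\le\rho|g_t|$ or $|g_t|>\gamma/4$. So the second terms sum to at most $M$. Thus $\beta'\le\beta+C\sqrt{\log T/n}$ with high probability, and Lemma B.1 applies. ∎

### B.2 Proof of Theorem 2.2

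Since $V\ge1/b$, we have $\tau\le b$. Write $s=\langle u,x\rangle$, $\nu=\tilde s-s$ and $y_a=\langle\theta_a,x\rangle$. Define the event

$$\mathcal N=\big\{\|u\|_\Sigma\le\tau/(1-\rho),\ \ |g|\le2b/(1-\rho)\big\}.$$

It is determined by $(x,\Sigma)$, and $\mathbb P(\mathcal N)\le Cb^\alpha$.

**Localization.** If $|g|>2b/(1-\rho)$, then by (2.3) both $s$ and $\tilde s$ have the sign of $g$ and modulus greater than $b$. The policy is then optimal, which gives the regret bound.

If $\|u\|_\Sigma>\tau/(1-\rho)$, then $\|u\|_\Sigma\le\rho|g|+\tau$ gives $|g|>\tau/(1-\rho)$. So again $s$ and $\tilde s$ have the sign of $g$. Consequently,

$$\phi_a(\tilde s)=\phi_a(s)\quad\text{and}\quad\phi_a'(\tilde s)=\phi_a'(s)=0\qquad\text{outside }\mathcal N.\tag{B.1}$$

On $\mathcal N$, we have $|g|,|s|\le Cb$, $\|\delta\|_\Sigma\le C\tau$ and $\mathbb E[\nu^2\mid x,\Sigma]\le C\tau^2$.

Whenever $\hat r_a$ appears in (2.7) with a nonzero coefficient, $\pi_t(a)\ge1/2$. We may therefore replace $\hat r_a$ by $y_a$ in expectations.

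**Bias.** After this replacement, at $\vartheta=\theta$ the moment functions become

$$\bar m_a=\tilde xy_a-Q\theta_a,\qquad\bar m_\times=Q(y_0\theta_1-y_1\theta_0)=Q(y_a\delta-g\theta_a),$$

where the last equality holds for either $a$. By (2.2) and (2.6), they have mean zero given $(x,\Sigma)$. The expression in braces in (2.7) becomes

$$D_a=\bar m_\times-\tilde s\,\bar m_a+2(\bar m_1-\bar m_0)=(y_a-2)(Q\delta-\tilde s\tilde x)+(\tilde s-g)(Q\theta_a-2\tilde x).$$

Since $Q\delta-\tilde s\tilde x=\tilde x\langle\delta-u,\tilde x\rangle-\Sigma\delta$ and $|\tilde s-g|\le|\nu|+\tau$, we have $\|D_a\|\le C(\tau+|\nu|)$ on $\mathcal N$. Now decompose

$$\phi_a(\tilde s)\bar m_a+\phi_a'(\tilde s)D_a=\phi_a(s)\bar m_a+\phi_a'(s)(\nu\bar m_a+D_a)+R_a,$$

$$R_a=\big[\phi_a(\tilde s)-\phi_a(s)-\phi_a'(s)\nu\big]\bar m_a+\big[\phi_a'(\tilde s)-\phi_a'(s)\big]D_a.$$

The first two terms of the decomposition have mean zero given $(x,\Sigma)$, because

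$$\nu\bar m_a+D_a=\bar m_\times-s\,\bar m_a+2(\bar m_1-\bar m_0).$$

By (B.1) and Taylor's theorem, $\|R_a\|\le Cb^{-2}(\nu^2+\tau|\nu|)1_{\mathcal N}$. Writing $\Psi=(\Psi_0,\Psi_1)$, we obtain

$$\|\mathbb E\Psi(\theta)\|\le C\tau^2V.\tag{B.2}$$

**Conditioning of the system.** For $v=(v_0,v_1)\in\mathbb R^{2d}$, we have $\Psi(\theta)-\Psi(\theta+v)=Jv$, where

$$(Jv)_a=\phi_a(\tilde s)Qv_a+\phi_a'(\tilde s)Q\big\{\hat r_1v_0-\hat r_0v_1-\tilde sv_a+2(v_1-v_0)\big\}.$$

In $\mathbb EJ$, first replace $\hat r_a$ by $y_a$, and then replace $\tilde s$ by $s$. On $\mathcal N$, the functions $\phi_a(s)$, $\phi_a'(s)$ and $s\phi_a'(s)$ are $Cb^{-2}$-Lipschitz. By (B.1), the second replacement changes $\mathbb EJ$ by at most $Cb^{-2}\mathbb E[|\nu|1_{\mathcal N}]\le C\tau V$. We may then replace $Q$ by $xx^\top$.

With $p_a=\langle v_a,x\rangle$ and $p=p_1-p_0$, this gives

$$v^\top(\mathbb EJ)v\ge\sum_a\mathbb E[\phi_a(s)p_a^2]+\mathbb E\Big[\phi_1'(s)\Big\{(2-y_0)p^2+p\big(gp_0-s(p_0+p_1)\big)\Big\}\Big]-C\tau V\|v\|^2.$$

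If $c_1\le\gamma/2$, then $\phi_a(s)=1$ whenever $(2a-1)g\ge\gamma$. So the first sum is at least $\lambda\|v\|^2$.

On $\mathcal N$, the expression in braces is at least $p^2-Cb|p|\|v\|\ge-Cb^2\|v\|^2$. Also $0\le\phi_1'(s)\le Cb^{-1}1_{\mathcal N}$. Hence

$$v^\top(\mathbb EJ)v\ge(\lambda-Cb-C\tau V)\|v\|^2.\tag{B.3}$$

**Concentration.** Each entry of $\Psi(\theta)$ and of $J$ is bounded by $C(1+b^{-1}1_{\mathcal N})\le CV$ and has second moment at most $CV$. The rounds of the block are i.i.d. By Bernstein's inequality and $V\log T\le n$, with high probability the block averages $\bar\Psi(\theta)$ and $\bar J$ are within $C\sqrt{V\log T/n}$ of their means.

None of the constants $C$ above depends on $c_1$. For small $c_1$, (B.3) therefore gives $v^\top\bar Jv\ge\lambda\|v\|^2/2$ for all $v$. So $\bar J$ is invertible with $\|\bar J^{-1}\|\le2/\lambda$. Since $\hat\theta-\theta=\bar J^{-1}\bar\Psi(\theta)$, the theorem follows from (B.2). ∎

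## Appendix C. Analysis of the online algorithms

All estimates are projected onto the unit ball, and are set to zero if their linear system is singular. Each proof uses $\mathcal O(\log T)$ high-probability events. Their failure adds $\mathcal O(T^{-1}\log T)$ to the expected regret and error, which is negligible.

### C.1 Proof of Proposition 2.2

A record $Y_t$ lies in $[-2,2]$. Its mean given the past and $(x_t,\Sigma_t,\tilde x_t)$ is $g_t$, and its cell is determined before the action is drawn. For each $t$, apply the Azuma–Hoeffding inequality to the list of records started at time $t$, if there is one. Its mean deviates as in (C.1) with failure probability at most $2\exp(-n_\ell\kappa^2\ell^2/8)\le2T^{-3}$. So with high probability, every completed list satisfies

$$|\bar Y-\bar g|\le\kappa\ell,\tag{C.1}$$

where $\bar g$ is the mean of the corresponding $g_t$.

**Correctness.** On this event, we show by induction that $\|\delta\|_A\le1$ and all labels are correct. The first statement holds initially. While it holds, the values $\langle\delta,\tilde x\rangle$ within one cell differ by at most $\kappa\ell$.

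Suppose that $\bar Y>2\kappa\ell/(1-\rho)$. By (C.1), some record has $g_t>\kappa\ell/(1-\rho)$. By (2.3), $\langle\delta,\tilde x_t\rangle>\kappa\ell$, so action $1$ is optimal throughout the cell. The negative case is symmetric.

Otherwise $|\bar g|\le3\kappa\ell/(1-\rho)$. If the current context had $|\langle\delta,\tilde x_t\rangle|>7\kappa\ell/(1-\rho)$, then all recorded values of $g$ would have one sign and modulus greater than $3\kappa\ell/(1-\rho)$. This is impossible. Since $\ell<2w$, we get $|\langle\delta,\tilde x_t\rangle|\le w/\sqrt{5d}$. After the update,

$$\|\delta\|_A^2\le\tfrac d{d+1}\big(1+\tfrac1d\big)=1.$$

**Number of updates.** An update multiplies $\det A$ by $6(d/(d+1))^d>2$. Since $w>1/T$, it preserves $\|A\|\le5dT^2$. So there are at most $d\log_2(20dT^2)$ updates. It follows that $A\succeq T^{-C}I$ throughout, and only $\mathcal O(\log T)$ values of $\ell$ occur.

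**Number of mistakes.** The bound is trivial for $s\le1/((1-\rho)T)$. For larger $s$, a round with gap at least $s$ has $w\ge|\langle\delta,\tilde x_t\rangle|\ge(1-\rho)s>1/T$. If it is a mistake, it creates a record in a cell with $\ell\ge(1-\rho)s$. Between two updates, the number of such records is at most

$$C\sum_{\ell\ge(1-\rho)s}\big(1+\ell^{-2}\log T\big)\le Cs^{-2}\log T,$$

where the sum is over the values of $\ell$ that occur. Multiplying by the number of updates plus one proves the first claim.

**Regret.** Gaps at most $s$ contribute at most $LTs^{1+\alpha}$ in expectation. Summing the mistake bound over dyadic ranges shows that larger gaps contribute at most $Cs^{-1}\log^2T$. Take $s=T^{-1/(2+\alpha)}$. ∎

### C.2 Proof of Theorem 2.3

By Lemma B.1, $\hat\theta^{(1)}$ has error at most $C\sqrt{\log T/B}\le\gamma/16$. So the pilot in stage 2 is valid.

In stage 2, $\sigma_0\le\gamma/4$, and Proposition 2.2 gives $M\le C\sigma_0^{-2}\log^2T=CT\sigma_0$. By Proposition 2.1, $\hat\theta^{(2)}$ has error at most $C\sigma_0$. Choose $C_2$ so that this is at most $\tau/2$, where from now on $\tau=C_2\sigma_0$. Then the pilot in stage 3 is valid.

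Let $V=b^{\alpha-2}$ and take $c_2\le c_1$. Note that $\tau^{3/2}\le CT^{-1/2}\log T$, and that $\sqrt{V/T}$ is a constant multiple of the third term of (2.4).

- If $\tau V\le c_1$, then $V\le CT^{1/3}$ and at least $T/2$ rounds remain, so Theorem 2.2 applies. Since $\tau^2V\le\tau^{3/2}\sqrt V$, the error of $\hat\theta^{(3)}$ is at most $C\sqrt{V/T}\log T$.
- If $\tau V>c_1$, the returned estimator has error at most $C\tau\le C\tau^{3/2}\sqrt V\le C\sqrt{V/T}\log T$.

Each computed estimator has error at most $C\log T$ times its term of (2.4). Together with the second case, this proves the bound on $\mathrm{Err}$.

Stage 1 has expected regret at most $B/4$. So does Algorithm 1, by Proposition 2.2 and the lower bound on $B$. The window policy costs at most $CTb^{1+\alpha}\le B/4$ for small $c_2$. ∎

### C.3 Proof of Remark 2.2

Let $\alpha=1$. Take a large constant $K$ and put $\tau_k=2^{-k}c_1/K$. By Lemma B.1, $C\log T$ uniformly random rounds give a pilot with error at most $\tau_0$.

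In epoch $k\ge0$, use the window policy with $b=K\tau_k$ for $\lceil\tau_k^{-3}\log T\rceil$ rounds. For large $K$, Theorem 2.2 applies and gives error at most $C\tau_k/\sqrt K\le\tau_k/4$ for each arm. The new pilot therefore has error at most $\tau_{k+1}$.

Epoch $k$ costs at most $C\tau_k^{-1}\log T$. After order $T$ rounds, $\tau_k$ is of order $(\log T/T)^{1/3}$ and the total regret is at most $CT^{1/3}\log^{2/3}T$. These are the two guarantees that Section C.2 needs from Algorithm 1 and the tapered estimator. For $\alpha=1$, the constants in Appendix B are polynomial in the stated quantities. ∎

### C.4 Proof of Theorem 2.4

Let $\tau_k=2^{-k}\tau_0$, where $\tau_0\le\gamma/8$ is a small constant. Obtain a pilot with error at most $\tau_0$ from $C\log T$ uniformly random rounds.

In epoch $k\ge0$, play $1\{\langle u,\tilde x_t\rangle>0\}$ for $n_k=\lceil K\tau_k^{-2}\log T\rceil$ rounds, where $u$ is the current pilot and $K$ is a large constant. If $\|u-\delta\|\le\tau_k$, then by (2.3) every mistake has gap at most $\tau_k/(1-\rho)$. We show that the epoch estimates each arm to within $\tau_k/4$, which continues the induction.

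**Case $\alpha>1$.** Use $w_t=1\{a_t=a\}$ and $\bar w_t=1\{a_t^*=a\}$ in Lemma B.1. By Hoeffding's inequality, with high probability

$$\beta'\le L\big(\tau_k/(1-\rho)\big)^\alpha+C\sqrt{\log T/n_k}\le\lambda\tau_k/32$$

for small $\tau_0$ and large $K$. The error is at most $\tau_k/8+C\tau_k/\sqrt K\le\tau_k/4$.

**Case $\rho\le\lambda\gamma/256$.** Here $\rho\le1/2$. Use the tapered estimator with $\tau=\tau_k$ and $\sigma_0=\rho\tau_k/(1-\rho)$. In Proposition 2.1, $M=0$ and $\beta\le8\rho\tau_k/\gamma\le\lambda\tau_k/32$. The error is again at most $\tau_k/4$.

In both cases, epoch $k$ has expected regret at most $Cn_k\tau_k^{1+\alpha}\le C\tau_k^{\alpha-1}\log T$. There are $\mathcal O(\log T)$ epochs, and the last two have $\tau_k$ of order $\sqrt{\log T/T}$. Summing gives the regret bound. The estimator from the last completed epoch gives the error bound. ∎
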